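# THE SAMPLE SIZE THRESHOLD FOR THE SPARSE RIESZ CONDITION IN HIGH-DIMENSIONAL ADDITIVE MODELS

Claude

*Autonomous unpublished manuscript*

This paper determines how many observations are needed before the spline design of a sparse additive model inherits the eigenvalue bounds of its population. With $p$ covariates, $K$ basis functions per covariate, and $m$ active components, the answer in the worst case over dependent covariates has order
$$N=\frac{Km\,\log(Km)\,\log(Kp/m)}{\log K}.$$
A large multiple of $N$ suffices whenever the marginal densities are bounded and the population sparse eigenvalues are bounded away from zero and infinity. For all large $K$, a small multiple of $N$ fails for some design with uniform marginals and population eigenvalues in $[1/2,3]$. When $m$ is at most a fixed power of $K$, the threshold has order $Km\log(Kp)$. The second logarithm that is unavoidable for general bounded orthonormal systems is then absent. The upper bound extends to other bases under a bound on nonlinear correlations, and we apply it to penalized quasi-likelihood estimation with a diverging number of nonparametric components.

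## 1. INTRODUCTION

Generalized additive partial linear models (GAPLM) relate a response to a sum of linear terms and unknown univariate functions. When the covariates are numerous, the functions are usually expanded in splines and selected by a group penalty (Huang, Horowitz, and Wei, 2010; Lian and Liang, 2013). The theory of such estimators rests on an eigenvalue condition for the observed design, such as the sparse Riesz condition (Zhang and Huang, 2008) or the restricted eigenvalue condition (Bickel, Ritov, and Tsybakov, 2009). An analyst can reasonably assume such a condition for the population. Whether the sample inherits it depends on $n$, and this limits the number of components that the theory can accommodate.

Lian and Liang (2013) raised this question for splines. Their Lemma A.1 asserts that the population condition carries over when $Km\log(Kp)=o(n)$. However, the exponent in their probability bound (A.22) has order $n/(Km^2)$, so the argument requires $Km^2\log(Kp)=o(n)$. Later work reached a nearly linear dependence on the sparsity at the price of several logarithms. See Wahl (2014) for trigonometric bases and Yao and Zhang (2020) for groupwise compatibility conditions.

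Results in compressed sensing give reason to doubt that one logarithm could be enough. For $k$-sparse vectors in a bounded orthonormal system of size $P$, the bounds of Rudelson and Vershynin (2008) and Bourgain (2014) were improved to order $k\log^2k\log P$ by Haviv and Regev (2017). Brugiapaglia, Dirksen, Jung, and Rauhut (2020) extended this to bounded Riesz systems. Recently Burstein, Iosevich, and Krause (2026) obtained order $k\log(2k)\log(2eP/k)$, at fixed distortion, for Fourier and Hadamard matrices. For Hadamard matrices both logarithms are necessary over a wide range of $k$ (Błasiok, Lopatto, Luh, Marcinek, and Rao, 2019). Treating an additive function as a $Km$-sparse vector in a general bounded system therefore gives $Km\log(Km)\log(ep/m)$ at best.

We show that additive models have a smaller threshold,
$$N=N(K,m,p)=\frac{Km\,\log(Km)\,\log(Kp/m)}{\log K}.\tag{1}$$
The gain is a factor of order $\min\{\log K,\log(ep/m)\}$. The upper bound allows any dependence among the covariates, subject to bounded marginal densities and the population eigenvalue bounds. A matching lower bound holds for all $1\le m\le p$ once $K$ exceeds a constant. It follows that, as $K\to\infty$, the sample size proposed by Lian and Liang suffices for every such design if and only if $\log\min(m,p/m)=O(\log K)$. Their lemma is thus false as stated, but its sample size is the right one when the number of knots is a power of $n$.

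The proof borrows several ideas. The decomposition by amplitude comes from Bourgain (2014) and Haviv and Regev (2017), and the use of an entropy potential across amplitudes appears in Burstein et al. (2026). Conditioning until a distribution concentrates is in the spirit of Raghavendra and Tan (2012) and Austin (2018). We pay for conditioning as in Russo and Zou (2016) and Asadi, Abbe, and Verdú (2018). The new ingredient is a potential that separates the choice of covariates from the shapes of their functions and discounts the former by $\log K$. The discount is possible because a sum of squared components is again additive, so observations at which many components are large must be rare. The lower bound adapts the subspace count of Błasiok et al. (2019), who also remark on larger fields, and combines it with an antithetic construction.

Section 2 states the threshold and its extension to other bases. Section 3 treats penalized estimation, and Section 4 discusses what remains open. All proofs are collected in the Appendix.

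## 2. SPLINE DESIGNS AND THEIR THRESHOLD

We observe $n$ independent copies of $W=(W_1,\dots,W_p)$. Each covariate is either nonparametric or linear. A nonparametric covariate takes values in $[0,1]$. Consider the splines of fixed order $u$ with equally spaced knots, and let $K\ge\max(3,u)$ be the dimension of this space. For a nonparametric covariate, $\mathcal G_j$ consists of the splines with integral zero, with the $L_2[0,1]$ norm. For a linear covariate, $\mathcal G_j$ consists of the functions $w\mapsto\beta w$, with norm $|\beta|$.

For $v=(v_1,\dots,v_p)$ with $v_j\in\mathcal G_j$, write
$$F_v=\sum_jv_j(W_j),\qquad\|v\|^2=\sum_j\|v_j\|^2,\qquad\|v\|_1=\sum_j\|v_j\|.$$
Fix an integer $1\le m\le p$. Let $\phi_*(m)$ and $\phi^*(m)$ be the infimum and supremum of $\mathrm{Var}(F_v)$ over unit vectors $v$ with at most $m$ nonzero components. Define $c_*(m)$ and $c^*(m)$ likewise from the empirical variance $\mathrm{Var}_n(F_v)$, which corresponds to centering the basis in the sample. The sparse Riesz condition asks that $c_*(m)$ and $c^*(m)$ stay away from zero and infinity. All the vectors involved lie in
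$$T_m=\{v:\|v\|\le1,\ \|v\|_1\le\sqrt m\}.$$

### 2.1. Sufficient Sample Size

We use two assumptions, in which $D\ge1$ is a constant.

(A1) Each nonparametric covariate has a marginal density bounded by $D$. Each linear covariate is bounded in absolute value by $D$.

(A2) $\phi^*(m)\le D$.

Both concern only univariate and bivariate marginal distributions. No joint density, mixing condition, or higher moment bound for $F_v$ is assumed.

**THEOREM 1.** *Under (A1) and (A2) there is a constant $C=C(u,D)$ such that, for $n\ge2N$, with probability at least $1-1/(Kp)$,*
$$\sup_{v\in T_m}|\mathrm{Var}_n(F_v)-\mathrm{Var}(F_v)|\le C\sqrt{\frac Nn}\,\log\frac{en}N.$$
*In particular, $|c_*(m)-\phi_*(m)|$ and $|c^*(m)-\phi^*(m)|$ obey the same bound.*

If also $\phi_*(m)\ge1/D$, the sparse Riesz condition therefore holds with this probability as soon as $n$ is a large multiple of $N$.

### 2.2. Necessary Sample Size

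The next theorem shows that (1) cannot be reduced, even if the population bounds hold for all square integrable functions of all $p$ covariates.

**THEOREM 2.** *For each order $u$ and $\varepsilon\in(0,1)$ there are constants $c>0$ and $K_0$ with the following property. For all $K\ge K_0$ and $1\le m\le p$, there is a distribution of $p$ nonparametric covariates with uniform marginals such that*
$$\frac12\sum_{j=1}^p\mathrm{Var}\,h_j(W_j)\le\mathrm{Var}\sum_{j=1}^ph_j(W_j)\le3\sum_{j=1}^p\mathrm{Var}\,h_j(W_j)\tag{2}$$
*for all $h_j\in L_2[0,1]$, and yet $P\{c_*(m)\le\varepsilon\}\ge1-\varepsilon$ whenever $n\le cN$.*

To interpret the threshold, expand (1) as
$$N=Km\left\{\log(Kp)+\frac{\log m\,\log(p/m)}{\log K}\right\}\asymp Km\log(Kp)\left\{1+\frac{\log\min(m,p/m)}{\log K}\right\}.\tag{3}$$
With the usual choice $K\asymp n^{1/(2d+1)}$ for smoothness $d$, the last factor is bounded for all $m\le n$. The threshold is then $Km\log(Kp)$, however large $p$ is.

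If $K\to\infty$ and the last factor diverges, we can choose $n$ with $Km\log(Kp)=o(n)$ and $n=o(N)$. Theorem 2, with $\varepsilon$ decreasing slowly, then gives designs satisfying (2) for which $c_*(m)\to0$ in probability. An example is $K=\lceil\log m\rceil$, $p=m^2$, and $n=\lceil Km(\log m)^{3/2}\rceil$. This proves the assertions in Section 1 about Lemma A.1 of Lian and Liang (2013).

### 2.3. Other Bases

Theorem 1 follows from a result that does not mention splines. Let $U=(U_1,\dots,U_p)$, where $U_j$ is a random element of a real separable Hilbert space. Put $\langle U,v\rangle=\sum_j\langle U_j,v_j\rangle$ and define $T_m$ as before. Suppose that for some $K\ge3$ and $\Phi>0$, and every set $S$ with $|S|\le m$, the following hold.

(B1) $\|U_j\|^2\le\Phi K$ almost surely, for all $j$.

(B2) $E\big(\sum_{j\in S}\langle U_j,v_j\rangle\big)^2\le\Phi\sum_{j\in S}\|v_j\|^2$ for all $v$.

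(B3) $E\big\{\sum_{j\in S}c_j(\langle U_j,v_j\rangle^2-\Phi)\big\}_+^2\le\Phi^2K\sum_{j\in S}c_j^2$ for all unit vectors $v_j$ and all $c_j\ge0$.

Write $P_n$ for the average over $n$ independent copies.

**THEOREM 3.** *Under (B1)–(B3), for $n\ge N$, with probability at least $1-1/(Kp)$,*
$$\Delta:=\sup_{v\in T_m}\big|P_n\langle U,v\rangle^2-E\langle U,v\rangle^2\big|\le C\Phi\sqrt{\frac Nn}\,\log\frac{en}N,$$
*where $C$ is an absolute constant.*

Assumption (B3) is where additivity enters. For splines we derive it from (A1) and (A2). More generally, let $\mathcal G_j$ be any separable Hilbert space of measurable functions with $Ef(W_j)^2\le\|f\|^2$ and $\sup f^2\le K\|f\|^2$. Suppose that, for some $D\ge1$,
$$\mathrm{Var}\sum_{j\in S}h_j(W_j)\le D\sum_{j\in S}\mathrm{Var}\,h_j(W_j)\tag{4}$$
for all bounded $h_j$ and $|S|\le m$. Define $U_j$ by $\langle U_j,f\rangle=f(W_j)-Ef(W_j)$. Then (B1)–(B3) hold with $\Phi=4D$. For (B3), apply (4) to the variables $c_j\langle U_j,v_j\rangle^2$, noting that $\langle U_j,v_j\rangle^2$ has mean at most $1$ and variance at most $4K$.

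With bounded marginal densities and after rescaling by a constant, this covers trigonometric polynomials of degree $K$. It also covers Sobolev spaces of integer order $d\ge1$ with squared norm $\int f^2+K^{-2d}\int(f^{(d)})^2$. For Gaussian copulas, (4) holds with $D$ equal to the largest $m$-sparse eigenvalue of the latent correlation matrix (Guo and Zhang, 2019).

## 3. PENALIZED QUASI-LIKELIHOOD ESTIMATION

Let $E(Y|W)=g^{-1}\{\eta_0(W)\}$ for a known link $g$, and let $\ell(x,y)=\int_{g^{-1}(x)}^y(y-t)/V(t)\,dt$ be the negative quasi-likelihood for a variance function $V$. Primes denote derivatives in $x$. We consider the doubly penalized initial estimator of Lian and Liang (2013), with equal tuning parameters, an intercept, and a bound $M\in(0,\infty]$ on the fitted values. Thus $(\hat\mu,\hat v)$ minimizes
$$P_n\ell(\mu+F_v,Y)+\lambda\|v\|_1$$
subject to $|\mu+F_v|\le M$ at the sample points. We add three assumptions.

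(A3) $\phi_*(m)\ge1/D$.

(A4) $1/D\le\ell''(x,y)\le D$ for $|x|\le M$ and all possible $y$. The score $\epsilon=\ell'(\eta_0,Y)$ satisfies $E(|\epsilon|^k\mid W)\le k!D^k$ for $k\ge2$.

(A5) There is $\eta^*=\mu^*+F_{v^*}$ with at most $s\ge1$ nonzero components such that $|\eta_0|\le M$, $|\eta^*|\le M$, and $E(\eta^*-\eta_0)^2\le Ds(K+\log p)/n$.

Assumption (A4) holds for logistic and Poisson regression when $M$ is fixed and $|\eta_0|\le M$.

**THEOREM 4.** *Assume (A1)–(A5), $K^2\le n$, and $Kp\to\infty$. There is $C_0=C_0(u,D)$ such that, if $m\ge C_0s$, $n\ge C_0N$, and $\lambda=C_0\sqrt{(K+\log p)/n}$, then*
$$\|\hat v-v^*\|^2=O_P\{s(K+\log p)/n\}.$$

Take $K\asymp n^{1/(2d+1)}$ with $d>1/2$, and $m\asymp s$. The approximation bound in (A5) then holds under (4) if the components lie in a fixed Hölder ball of smoothness $d\le u$. The rate becomes $sn^{-2d/(2d+1)}+s(\log p)/n$, the benchmark for sparse additive models (Raskutti, Wainwright, and Yu, 2012). By (3), the sample size condition allows $s$ up to a constant times $n^{2d/(2d+1)}/\log(np)$. This is within one logarithm of the point where the rate stops tending to zero.

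## 4. CONCLUDING REMARKS

Under bounded marginal densities and population sparse Riesz bounds, and for large $K$, we have found the order of the sample size at which every spline design satisfies the sparse Riesz condition. It is $Km\log(Kp)$ when $\min(m,p/m)$ is at most a fixed power of $K$, and larger otherwise.

Three limitations remain. First, the threshold is a worst case, and particular designs may need fewer observations. Second, Theorem 2 concerns a condition that is uniform over sparse functions, so it is not a lower bound for estimating one fixed regression function. Third, we do not claim that the factor $\log(en/N)$ in Theorems 1 and 3 is needed. It has no effect on the threshold.

## APPENDIX

We first bound a Rademacher process for fixed design points, and then prove Theorems 3, 1, 2, and 4 in that order. The constant $C$ may change from line to line. It is absolute in Sections A.1, A.2, and A.4, and depends on $(u,D)$ elsewhere. Suprema over $T_m$ are of continuous functions and may be restricted to a countable dense subset.

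**A.1. Preliminary Results.** Put
$$L=\frac{\log(Kp/m)}{\log K}\ge1,\qquad\Lambda=L\log(Km)=\frac N{Km}.$$
Order the components of a vector $v$ by decreasing norm, and cut the indexes into consecutive sets $S_1,S_2,\dots$ of size $m$, the last possibly smaller. Since $\|v_{S_{h+1}}\|\le\|v_{S_h}\|_1/\sqrt m$,
$$\sum_{h\ge2}\|v_{S_h}\|\le\|v\|_1/\sqrt m.\tag{A.1}$$

For $v\in T_m$ define weights and shapes by
$$q_j=\frac{\|v_j\|}{2\sqrt m}+\frac1p\Big(1-\frac{\|v\|_1}{2\sqrt m}\Big),\qquad z_j=\frac{v_j}{2\sqrt m\,q_j}.$$
Then $q$ is a positive probability vector with Euclidean norm at most $3/(2\sqrt m)$, and $\|z_j\|\le1$. For $x=(x_1,\dots,x_p)$ with $\max_j\|x_j\|\le1$, let
$$a(x,v)=\sum_jq_j\langle x_j,z_j\rangle=\frac{\langle x,v\rangle}{2\sqrt m},\qquad b(x,v)=\sum_jq_j\langle x_j,z_j\rangle^2.$$
Both are at most $1$ in absolute value.

Fix $n$ such points $x^{(1)},\dots,x^{(n)}$ and put
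$$R^2=\frac n{Km}+\sup_{v\in T_m}\sum_ia(x^{(i)},v)^2+\sup_{v\in T_m}\sum_i\{b(x^{(i)},v)-1/K\}_+^2.$$
Let $\sigma$ be uniform on $\Omega=\{-1,1\}^n$. In this subsection $P$ and $E$ refer to $\sigma$ alone. The entropy of a partition $\mathcal P$ of $\Omega$ is $H(\mathcal P)=\sum_{A\in\mathcal P}P(A)\log\{1/P(A)\}$.

**PROPOSITION A.1.** *Let $v=v(\sigma)$ be any map from $\Omega$ to $T_m$, and write $a_i=a(x^{(i)},v)$ and $b_i=b(x^{(i)},v)$. There are successively finer partitions $\mathcal P_0,\mathcal P_1,\dots$ of $\Omega$, with entropies $H_l$, such that*
$$\sum_{l\ge0}4^{-l}H_l\le144\Lambda\tag{A.2}$$
*and, for both $\xi=a$ and $\xi=b$, all $l\ge0$, and all $t\ge1$,*
$$\sum_iP\{|\xi_i-E(\xi_i|\mathcal P_l)|>t2^{-l}\}\le12R^2e^{1-2t^2}.\tag{A.3}$$

**Proof.** *Step 1. Choice of the partitions.* Let $\omega_j=(z_j,z_j\otimes z_j)$, with the Hilbert–Schmidt norm on the second coordinate. Then $\|\omega_j\|^2\le2$. For nonempty $A\subseteq\Omega$ define
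$$q_j^A=E(q_j|A),\qquad\omega_j^A=\frac{E(q_j\omega_j|A)}{q_j^A},\qquad\Psi(A)=\sum_jq_j^A\|\omega_j^A\|^2+\frac1{\log K}\sum_jq_j^A\log(pq_j^A).$$
By Jensen's inequality, the last sum lies between $0$ and $\log\{p\sum_j(q_j^A)^2\}\le\log\{9p/(4m)\}$. Hence $0\le\Psi(A)\le2+L\le3L$.

For nonempty $A'\subseteq A$, set $\mathcal D(A',A)=\mathcal D_1+\mathcal D_2/\log K$, where
$$\mathcal D_1=\sum_jq_j^{A'}\|\omega_j^{A'}-\omega_j^A\|^2,\qquad\mathcal D_2=\sum_jq_j^{A'}\log(q_j^{A'}/q_j^A).$$
Both terms are nonnegative. If the sets $A'$ run over a partition of $A$, then $q_j^{A'}$ and $q_j^{A'}\omega_j^{A'}$ average to $q_j^A$ and $q_j^A\omega_j^A$. Expanding the square and the logarithm therefore gives
$$\sum_{A'}P(A'|A)\Psi(A')-\Psi(A)=\sum_{A'}P(A'|A)\mathcal D(A',A).\tag{A.4}$$

Write $\Psi(\mathcal P)=\sum_{A\in\mathcal P}P(A)\Psi(A)$ and $\delta_l=4^{-l}/\{36\log(Km)\}$. Start from $\mathcal P_{-1}=\{\Omega\}$. Let $\mathcal P_l$ maximize $\Psi(\mathcal P)-\delta_lH(\mathcal P)$ among the finitely many refinements of $\mathcal P_{l-1}$. Comparison with $\mathcal P_{l-1}$ itself gives $\delta_l(H_l-H_{l-1})\le\Psi(\mathcal P_l)-\Psi(\mathcal P_{l-1})$. Therefore
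$$\sum_l\delta_lH_l=\frac43\sum_l\delta_l(H_l-H_{l-1})\le4L,$$
which is (A.2).

Now let $A\in\mathcal P_l$ and $A'\subseteq A$, with $\pi=P(A'|A)>0$. By (A.4), splitting $A$ into $A'$ and $A\setminus A'$ raises $\Psi$ by at least $P(A)\pi\mathcal D(A',A)$. It raises $H$ by at most $P(A)\pi\log(e/\pi)$. Maximality thus implies
$$\mathcal D(A',A)\le\delta_l\log(e/\pi).\tag{A.5}$$

*Step 2. Change in a conditional mean.* Fix $i$, write $x=x^{(i)}$, and put
$$\beta=\max\{E(b_i|A),1/K\},\qquad\tau=\log(e/\beta)\in[1,2\log K].$$
We claim that
$$\{E(\xi_i|A')-E(\xi_i|A)\}^2\le\frac{18\log K}\tau\,\mathcal D(A',A).\tag{A.6}$$
We have $\xi_i=\sum_jq_j\langle y_j,\omega_j\rangle$, where $y_j=(x_j,0)$ if $\xi=a$ and $y_j=(0,x_j\otimes x_j)$ if $\xi=b$. In both cases $\|y_j\|\le1$ and $\langle y_j,\omega_j\rangle^2\le\langle x_j,z_j\rangle^2\le1$. With $f_j=\langle y_j,\omega_j^A\rangle$,
$$E(\xi_i|A')-E(\xi_i|A)=\sum_jq_j^{A'}\langle y_j,\omega_j^{A'}-\omega_j^A\rangle+\sum_j(q_j^{A'}-q_j^A)f_j.$$
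The first sum is at most $\sqrt{\mathcal D_1}$ in absolute value.

For the second sum, Jensen's inequality gives $|f_j|\le1$ and $\sum_jq_j^Af_j^2\le\beta$. Let $\bar f=\sum_jq_j^Af_j$. We use a bound of the type in Kearns and Saul (1998):
$$\log\sum_jq_j^Ae^{\theta(f_j-\bar f)}\le4\theta^2/\tau\qquad(\theta\in\mathbb R).$$
If $|\theta|>\tau/2$, this holds because the left side is at most $2|\theta|$. If $|\theta|\le\tau/2$, the left side is at most
$$\sum_jq_j^A(e^{\theta f_j}-1-\theta f_j)\le\tfrac12\theta^2\beta e^{|\theta|}\le\tfrac12\theta^2e^{1-\tau/2}\le\theta^2/\tau.$$
The variational inequality for relative entropy now gives $\theta\sum_j(q_j^{A'}-q_j^A)f_j\le\mathcal D_2+4\theta^2/\tau$ for all $\theta$. So the second sum is at most $4\sqrt{\mathcal D_2/\tau}$ in absolute value. By the Cauchy–Schwarz inequality, the left side of (A.6) is at most $\{1+16(\log K)/\tau\}\mathcal D(A',A)$. This proves the claim, since $\tau\le2\log K$.

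*Step 3. Tail probabilities.* Take $A'=A\cap\{\xi_i-E(\xi_i|A)>t2^{-l}\}$, if this set is nonempty. Put $\gamma=\log(Km)/\log K\ge1$. From (A.5) and (A.6) we get $\log(e/\pi)\ge2t^2\gamma\tau$. For $t\ge1$ this yields
$$\pi\le e(\beta/e)^{2t^2\gamma}\le e^{1-2t^2}\beta^{2\gamma}.$$
If $\beta\le K^{-1/2}$, then $\beta^{2\gamma}\le1/(Km)$. Otherwise $\beta=E(b_i|A)$ and $\beta-1/K\ge(1-3^{-1/2})\beta$, so that
$$\beta^{2\gamma}\le\beta^2\le6E\{(b_i-1/K)_+^2|A\}.$$
The lower tail satisfies the same bounds. Averaging over $A\in\mathcal P_l$ and summing over $i$ gives (A.3). ■

**PROPOSITION A.2.** *Let $f$ be either $|a|$ or $(b-1/K)_+$. For every integer $r\ge2$,*
$$E\sup_{v\in T_m}\Big|\sum_i\sigma_if(x^{(i)},v)^2\Big|\le C\big(r\sqrt\Lambda\,R+2^{-r}R^2\big).$$

**Proof.** The signs are symmetric and $f(x,0)=0$. It therefore suffices to bound $E\sum_i\sigma_if_i^2$, where $f_i=f(x^{(i)},v(\sigma))$, uniformly over maps $v(\sigma)$. Take the partitions of Proposition A.1.

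First, for every $\mathcal P_l$-measurable vector $h\in\mathbb R^n$,
$$E\langle\sigma,h\rangle\le(2H_lE\|h\|^2)^{1/2}.\tag{A.7}$$
Indeed, if $h=h_A$ on the cell $A$, Jensen's inequality gives $\exp\{\theta E(\langle\sigma,h_A\rangle|A)\}\le e^{\theta^2\|h_A\|^2/2}/P(A)$. Optimizing in $\theta$ gives $E(\langle\sigma,h_A\rangle|A)\le\|h_A\|[2\log\{1/P(A)\}]^{1/2}$. The Cauchy–Schwarz inequality then gives (A.7).

The variable $f_i$ is a $1$-Lipschitz function of $a_i$ or $b_i$. Apply the same function to the conditional mean given $\mathcal P_l$, and call the result $f_{li}\in[0,1]$. Let $\rho_{li}=|f_i-f_{li}|\,1\{|f_i-f_{li}|>2^{-l}\}$. Integrating (A.3),
$$\sum_iE\rho_{li}\le C2^{-l}R^2,\qquad\sum_iE\rho_{li}^2\le C4^{-l}R^2.$$

For $x\in[0,1]$ write $x^2=\sum_{k\ge0}\psi_k(x)$, with $\psi_k(x)=(x\wedge2^{-k})^2-(x\wedge2^{-k-1})^2$. The function $\psi_k$ is $2^{1-k}$-Lipschitz, takes values in $[0,4^{-k}]$, and vanishes on $[0,2^{-k-1}]$. For $l\ge k+2$ it follows that
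$$|\psi_k(f_i)-\psi_k(f_{li})|\le2^{1-k}\big(2^{-l}1\{f_i>2^{-k-2}\}+\rho_{li}\big).$$
Put $e_k=4^{-k}\{R^2+\sum_iP(f_i>2^{-k-2})\}$. Since $\sum_if_i^2\le R^2$, we have $\sum_ke_k\le CR^2$. Moreover $\sum_iE\psi_k(f_i)^2\le4^{-k}e_k$, and for $l\ge k+2$,
$$\sum_iE|\psi_k(f_i)-\psi_k(f_{li})|\le C2^{k-l}e_k,\qquad\sum_iE|\psi_k(f_i)-\psi_k(f_{li})|^2\le C4^{-l}e_k.\tag{A.8}$$

Now decompose
$$\psi_k(f_i)=\psi_k(f_{k+2,i})+\sum_{l=k+3}^{k+r}\{\psi_k(f_{li})-\psi_k(f_{l-1,i})\}+\{\psi_k(f_i)-\psi_k(f_{k+r,i})\}.$$
For $k+2\le l\le k+r$, the term at level $l$ is a $\mathcal P_l$-measurable vector with expected squared norm at most $C4^{-l}e_k$. Apply (A.7) to these terms, and the first part of (A.8) to the remainder. Summing over $k$,
$$E\sum_i\sigma_if_i^2\le C\sum_{h=2}^r\sum_{k\ge0}\big(4^{-(k+h)}H_{k+h}\,e_k\big)^{1/2}+C2^{-r}\sum_ke_k.$$
By the Cauchy–Schwarz inequality and (A.2), each inner sum is at most $C\sqrt\Lambda R$. ■

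**A.2. Proof of Theorem 3.** By scaling, take $\Phi=1$. Put $x=U/\sqrt K$. For $v\in T_m$, (A.1) gives $\sum_h\|v_{S_h}\|\le2$. By (B2) and Minkowski's inequality, $E\langle U,v\rangle^2\le4$, and so $Ea(x,v)^2\le1/(Km)$.

Next, $q_j\|z_j\|^2\le\|v_j\|/(2\sqrt m)$ and $\|v\|_1\le\sqrt m$ imply
$$b(x,v)-\frac1K\le\frac1{2K\sqrt m}\sum_{j:v_j\ne0}\|v_j\|\big\{\langle U_j,v_j/\|v_j\|\rangle^2-1\big\}.$$
Split this sum over the sets $S_h$. Subadditivity of the positive part, Minkowski's inequality, and (B3) give $E\{b(x,v)-1/K\}_+^2\le1/(Km)$.

Define
$$G=n\sup_{v\in T_m}|(P_n-E)a^2|+n\sup_{v\in T_m}|(P_n-E)(b-1/K)_+^2|.$$
Then $G\le2n$ and $\Delta\le4KmG/n$. At the sample points, $R^2\le3n/(Km)+G$. Let $\zeta=Km\,EG/n$ and $\nu=N/n\le1$. Symmetrization and Proposition A.2 yield
$$\zeta\le Cr\sqrt{\nu(3+\zeta)}+C2^{-r}(3+\zeta).$$
Take $r=\lceil\log_2(1/\nu)\rceil+r_0$, with an absolute constant $r_0\ge2$ that makes the last term at most $\nu(3+\zeta)/2$. Solving gives $\zeta\le C(r\sqrt\nu+r^2\nu)$. Since $r\sqrt\nu$ is bounded, $E\Delta\le C\sqrt\nu\log(e/\nu)$.

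Finally we use the inequality of Bousquet (2002). For a countable class of centered functions with absolute values at most $B$ and variances at most $\varsigma^2$, the supremum $Z$ of their empirical means satisfies
$$Z\le EZ+\sqrt{2t(\varsigma^2+2B\,EZ)/n}+Bt/(3n)$$
with probability at least $1-e^{-t}$. Apply this to the functions $\pm(\langle U,v\rangle^2-E\langle U,v\rangle^2)$, with $B=Km$, $\varsigma^2=4Km$, and $t=\Lambda$. By (3), $\Lambda\ge\log(Kp)$, and the theorem follows. ■

**A.3. Proof of Theorem 1.** Define $U_j\in\mathcal G_j$ by $\langle U_j,v_j\rangle=v_j(W_j)-Ev_j(W_j)$, and add a scalar block $U_0=1$. We verify (B1)–(B3) for these $p+1$ blocks. Condition (B2) follows from (A2), because the other blocks are centered.

The B-splines $B_1,\dots,B_K$ are nonnegative, sum to one, and satisfy $\int B_k\le u/K$. They are also stable: $\sum_k\gamma_k^2\le CK\int(\sum_k\gamma_kB_k)^2$ (DeVore and Lorentz, 1993, Chap. 5).

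Let $v_j$ be a spline of unit norm. By (A1), the spline $v_j-Ev_j(W_j)=\sum_k\gamma_kB_k$ has $L_2$ norm at most $1+\sqrt D$. Hence $\sum_k\gamma_k^2\le CK$. By Jensen's inequality,
$$\langle U_j,v_j\rangle^2\le h_j(W_j),\qquad h_j=\sum_k\gamma_k^2B_k.$$
Thus the square is dominated by a spline on the same knots. We have $0\le h_j\le CK$ and $\int h_j\le C$. Consequently $Eh_j(W_j)\le C$ and $\int h_j^2\le CK$. For a linear block or the constant block, $\langle U_j,v_j\rangle^2\le4D^2$. This proves (B1).

Choose $\Phi$ larger than $4D^2$ and than the bound on $Eh_j(W_j)$. Then
$$\Big\{\sum_{j\in S}c_j(\langle U_j,v_j\rangle^2-\Phi)\Big\}_+\le\Big|\sum_jc_j\{h_j(W_j)-Eh_j(W_j)\}\Big|,$$
where the right side runs over the nonparametric indexes in $S$. Apply (A2) to the splines $c_j(h_j-\int h_j)$. The second moment of the right side is then at most $CK\sum_jc_j^2$, which gives (B3) after enlarging $\Phi$.

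Since $N\le N(K,m,p+1)\le2N$, Theorem 3 gives $\Delta\le C\sqrt{N/n}\log(en/N)$ for the enlarged system, with the required probability. In particular $\Delta\le C$ on this event. For $v\in T_m$ let $f=F_v-EF_v$. The coefficient vectors of $(f\pm1)/2$ lie in the enlarged set $T_m$, and $f=\{(f+1)/2\}^2-\{(f-1)/2\}^2$. Hence $|P_nf|\le2\Delta$, and
$$|\mathrm{Var}_n(F_v)-\mathrm{Var}(F_v)|\le\Delta+4\Delta^2\le C\Delta.\qquad■$$

**A.4. Proof of Theorem 2.** Put $\theta=\varepsilon^2/(16u^2)$ and $K_0=64/\theta^2$. Let $Q$ be the power of two with $\theta K/2<Q\le\theta K$. Then $\max(4,\sqrt K)\le Q\le K$.

If $m\ge4$, let $r\ge0$ be the largest integer with $4Q^r\le m$, and put $t=2\lfloor m/(2Q^r)\rfloor\ge4$. If $m<4$, put $r=0$ and $t=1$. In both cases $m/3\le tQ^r\le m$. Let $\kappa\ge0$ be the largest integer with $Q^\kappa\le p/m$.

*Step 1. The design.* Divide $[0,1]$ into $Q$ equal intervals $I_c$, labeled by the elements $c$ of the field $\mathbb F_Q$. The map $c\mapsto c+1$ is an involution without fixed points. We can therefore choose the labels so that $w\mapsto1-w$ exchanges $I_c$ and $I_{c+1}$.

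Form one group of $t$ covariates for each $x\in\mathbb F_Q^{r+\kappa}$. This uses at most $p$ covariates. Any others are uniform and independent of everything else. An observation is generated in one of two ways.

- With probability $1/t$ it is *active*. Draw a uniformly random affine function $\xi:\mathbb F_Q^{r+\kappa}\to\mathbb F_Q$. Given $\xi$, independently for each $x$, draw a uniform point of $I_{\xi(x)}$ and assign it to all covariates in group $x$.
- Otherwise, independently in each group, match the covariates in pairs uniformly at random. Give each pair the values $(Z,1-Z)$, with independent uniform variables $Z$.

In either case the marginals are uniform, and any two covariates from different groups are independent. Both properties therefore hold in the mixture. This proves (2) if $t=1$.

Let $t\ge4$, and for a centered function $h$ let $h^+(w)=\{h(w)+h(1-w)\}/2$. Two covariates in one group are equal with probability $1/t$. They are reflections of each other with probability $(1-1/t)/(t-1)=1/t$, and are otherwise independent. Functions $h_j$ and $h_k$ of them thus have covariance $(2/t)\int h_j^+h_k^+$. The variance of the sum over the group is
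$$\sum_j\|h_j\|^2+\frac2t\Big(\Big\|\sum_jh_j^+\Big\|^2-\sum_j\|h_j^+\|^2\Big).$$
This lies between $(1-2/t)\sum_j\|h_j\|^2$ and $3\sum_j\|h_j\|^2$, which proves (2).

*Step 2. Functions that the sample can miss.* Each B-spline has support of length at most $u^2/K$. Consider the sum of the B-splines supported in the closure of $I_c$. It lies in $[0,1]$, and it equals one on all but a fraction $2u^2\theta=\varepsilon^2/8$ of $I_c$. Rescale it to have average one on $I_c$, and call the result $b_c$. At a uniform point of $I_c$, its variance is at most $\varepsilon^2/2$. By symmetry of the knots, the spline $g_c=b_c-b_{c+1}$ satisfies $g_c(1-w)=-g_c(w)$ almost everywhere. It has integral zero and $\|g_c\|^2\ge2/Q$.

A *pattern* is a pair $(H,\zeta)$, where $H$ is an $r$-dimensional affine subspace of $\mathbb F_Q^{r+\kappa}$ and $\zeta$ is an affine function on $H$. Its vector $v$ assigns $g_{\zeta(x)}$ to every covariate in each group $x\in H$, and zero to the rest. This vector has at most $m$ nonzero components, and $\|v\|^2\ge2tQ^{r-1}$. At inactive observations $F_v=0$.

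Say that $\xi$ *hits* the pattern if $\xi-\zeta$ is identically $0$ or identically $1$ on $H$. Suppose it does not. If $\xi-\zeta$ is another constant, then $F_v=0$. Otherwise $\xi-\zeta$ takes each value exactly $Q^{r-1}$ times. Given $\xi$, the variable $F_v/t$ is then a sum of $2Q^{r-1}$ independent terms, half with mean $1$ and half with mean $-1$. In both cases $E(F_v^2|\xi)\le\varepsilon^2t^2Q^{r-1}$.

Condition on which observations are active and on their functions $\xi$. Let $n'$ be their number. If some pattern is hit by none of them, choose the first in a fixed ordering. For its vector, the conditional mean of $P_nF_v^2/\|v\|^2$ is at most $\varepsilon^2tn'/(2n)$. Since $En'=n/t$ and $\mathrm{Var}_n(F_v)\le P_nF_v^2$, Markov's inequality gives
$$P\{c_*(m)>\varepsilon\}\le\varepsilon/2+P(\text{every pattern is hit}).\tag{A.9}$$

*Step 3. Some pattern is missed.* Put $\rho=r+1$ and identify $x$ with $(1,x)\in\mathbb F_Q^{\rho+\kappa}$. Affine functions become linear functionals, and the constant $1$ becomes the first coordinate $x_0$. The spaces $H$ correspond to the $\rho$-dimensional linear subspaces $\hat H$ not contained in $\{x_0=0\}$. A given pattern is hit by $\xi$ with probability $\pi=2Q^{-\rho}\le1/2$.

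Draw two patterns independently and uniformly. Let $i=\dim(\hat H\cap\hat H')$, $k=\rho-i$, and $j=\kappa-k$. Then $j\ge0$, because $\dim(\hat H+\hat H')=\rho+k$.

If $i=0$, the two hitting events are independent. If $i\ge1$, they are disjoint unless $\zeta-\zeta'$ equals $0$ or $x_0$ on $\hat H\cap\hat H'$. Call the pair *compatible* in that case. Given the subspaces, compatibility has probability at most $2Q^{-i}$. The intersection of the hitting events has probability at most $4Q^{-\rho-k}$.

We need three elementary counts:

- The space $\hat H$ has at most $2Q^{ik}$ subspaces of dimension $i$, since $Q\ge4$.
- A uniform $\rho$-dimensional subspace contains a given one of them with probability at most $Q^{-i\kappa}$.
- Such a subspace lies in $\{x_0=0\}$ with probability at most $1/4$.

The pair is therefore compatible with a given $i\ge1$ with probability at most
$$\tfrac43\cdot2Q^{ik}\cdot Q^{-i\kappa}\cdot2Q^{-i}\le6Q^{-i(j+1)}=6e^{-y_i},\qquad y_i=i(j+1)\log Q\ge i.$$

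Condition on $n'$, and put $N_0=Q^\rho\rho(\kappa+1)\log Q$ and $\alpha=16n'/N_0$. For a compatible pair, the probability that both patterns are missed, divided by $(1-\pi)^{2n'}$, is at most
$$\exp(16n'Q^{-\rho-k})\le e^{\alpha y_i}.$$
Here we used $\rho(\kappa+1)=(i+k)(j+1+k)\le i(j+1)(1+k)^2\le i(j+1)Q^k$. For all other pairs the ratio is at most one.

Let $X$ count the missed patterns. If $\alpha\le1/2$, Chebyshev's inequality gives
$$P(X=0|n')\le\frac{\mathrm{Var}(X|n')}{E(X|n')^2}\le6\sum_ie^{-y_i}(e^{\alpha y_i}-1)\le6\alpha\sum_iy_ie^{-y_i/2}\le C\alpha,$$
where the sums run over the possible values $i\ge1$. The final bound is trivial for $\alpha>1/2$ if $C\ge2$. Taking expectations, $P(X=0)\le Cn/(tN_0)$.

It remains to compare $tN_0$ with $N$. From $m<4Q^\rho$ and $K\le Q^2$ we get $\log(Km)\le4\rho\log Q$. From $p/m<Q^{\kappa+1}\le K^{\kappa+1}$ we get $L\le2(\kappa+1)$. Also $tQ^\rho\ge\theta Km/6$. Hence $tN_0\ge\theta N/48$. If $n\le cN$, with $c$ a small absolute multiple of $\varepsilon\theta$, the last term in (A.9) is at most $\varepsilon/2$. ■

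**A.5. Proof of Theorem 4.** Use the enlarged system of Section A.3, and let $\|\cdot\|_n$ be the empirical $L_2$ norm. For large $C_0$, with probability tending to one, every $w$ with at most $m$ nonzero blocks satisfies
$$\|w\|^2/(2D)\le\|\langle U,w\rangle\|_n^2\le2D\|w\|^2.$$
Apply the lower bound to $w_{S_1}$ and the upper bound to the other pieces in (A.1). On this event, for all $w$,
$$\|w\|\le C\big(\|\langle U,w\rangle\|_n+\|w\|_1/\sqrt m\big).\tag{A.10}$$

Condition on covariates in this event. The scores are independent and centered. For a unit vector $w_j$, (A4) and Bernstein's inequality give
$$|P_n\epsilon\langle U_j,w_j\rangle|\le C(\sqrt{t/n}+\sqrt K\,t/n)$$
with probability at least $1-2e^{-t}$. Take $t=3(K+\log p)$, so that $Kt\le6n$. Each unit sphere has a $1/2$-net with at most $5^K$ points. For large $C_0$, a union bound gives $\max_{0\le j\le p}\|P_n\epsilon U_j\|\le\lambda/2$ with probability tending to one.

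Write $\hat\mu+F_{\hat v}-\eta^*=\langle U,w\rangle$, where $w_j=\hat v_j-v_j^*$ for $j\ge1$. Let $S$ consist of the support of $v^*$ and the index $0$. Compare the objective at the estimator and at the feasible point $\eta^*$. By (A4),
$$\frac{\|\langle U,w\rangle\|_n^2}{2D}\le\frac\lambda2\|w\|_1+D\|\eta^*-\eta_0\|_n\|\langle U,w\rangle\|_n+\lambda(\|w_S\|_1-\|w_{S^c}\|_1).$$
It follows that
$$\frac{\|\langle U,w\rangle\|_n^2}{4D}+\frac\lambda2\|w\|_1\le2\lambda\sqrt{s+1}\,\|w\|+D^3\|\eta^*-\eta_0\|_n^2.$$
The last term is $O_P(s\lambda^2)$ by (A5). Substituting in (A.10),
$$\|w\|\le C(\lambda\sqrt s\,\|w\|)^{1/2}+C\sqrt{s/m}\,\|w\|+O_P(\lambda\sqrt s).$$
For $m\ge C_0s$ the middle term is at most $\|w\|/2$. Hence $\|\hat v-v^*\|\le\|w\|=O_P(\lambda\sqrt s)$. ■
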